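# A Short Proof of the Ten-Switch Bound for One-Orbit Minimum-Fuel In-Plane HCW Maneuvers

Claude

*Autonomous unpublished manuscript*

## Abstract

For in-plane Hill–Clohessy–Wiltshire motion with separate bounds on radial and along-track thrust, Inci and Boyacioglu proved that every feasible fixed-time transfer lasting at most one orbit has a minimum-fuel control with at most four radial and six along-track switches. We give a short proof that uses no costate and does not distinguish regular, singular, and abnormal optima. We first show that a single thruster either switches only a few times or can have its terminal moments moved in every direction. In the latter case, any firing of the opposite thruster could be partly cancelled to save fuel. A tie-breaking rule handles an axis on which only one thruster fires. For transfers lasting at most $N$ orbits, the same proof gives the bounds $4N$ and $4N+2$, and one transfer of exactly $N$ orbits requires both counts.

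## 1 Introduction

Rendezvous and formation maneuvers near a circular orbit are commonly planned with the Hill–Clohessy–Wiltshire (HCW) equations [Clohessy and Wiltshire, 1960]. When each axis carries its own pair of opposed thrusters, the accelerations are bounded separately and the fuel is the sum of their $L_1$ norms. A bound on the number of thrust switches then reduces the search for an optimal maneuver to finitely many firing sequences and their event times.

Hájek [1979] treats bang/off fuel optima of general linear systems. The switch bound of Nagahara et al. [2016, Proposition 9] requires a nonsingular system matrix, so it does not cover the in-plane HCW model. Carter [1984] studies relative motion with a bound on the Euclidean norm of the thrust, which is a different constraint.

For separate thrust bounds and durations up to one orbit, Inci and Boyacioglu [2026, Proposition 6] prove that four radial and six along-track switches suffice for every reachable target. Theirs is the only earlier proof we know. For targets inside the reachable set, it applies the Pontryagin minimum principle (PMP) and treats regular, radial-singular, and along-track-singular costates in turn. Boundary targets add two more cases, one of which leads to a second minimum-fuel problem on which the argument is repeated.

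This paper replaces that case analysis by a comparison of the two thrusters on one axis. The results are the following.

1. **Ten switches within one orbit.** Every feasible transfer lasting at most one orbit has a bang/off minimum-fuel control with at most four radial and six along-track switches (Proposition 3). One argument covers both axes and all targets, including those on the boundary of the reachable set.
2. **Singular controls and longer horizons.** The control selected in that proof also meets the finer one-orbit bounds of Inci and Boyacioglu for singular optima (Corollary 1). For durations up to $N$ orbits, $4N$ radial and $4N+2$ along-track switches suffice, and neither number can be lowered (Corollary 2).

Several ingredients are known, and we include their short proofs. The description of boundary moments in Proposition 2 and the device of extremizing one further moment belong to the Markov–Krein theory [Karlin and Studden, 1966; Krein and Nudel'man, 1977, Ch. VII]. Cerf and Mariconda [1994] prove related bang-bang results. Inci and Boyacioglu use both ideas for singular arcs, with the same moments as here. They also use the zero count of Proposition 1, and they credit the along-track crossing bound to van der Ha [1991]. Splitting a control into positive and negative parts is standard in linear programming. Our contribution is the cancellation step in Eqs. (6) and (7), which makes the elementary moment argument sufficient for the whole theorem.

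We do not revisit the duration classification of count pairs or the numerical method of Inci and Boyacioglu, on which their ten-switch theorem does not depend. The proof is complete at the end of Section 3.

## 2 Problem Formulation

### 2.1 Dynamics and Minimum-Fuel Transfers

Let $\omega>0$ be the mean motion and $T=2\pi/\omega$ the orbital period. The radial and along-track displacements satisfy

$$
\ddot x-2\omega\dot y-3\omega^2x=u_x,\qquad \ddot y+2\omega\dot x=u_y. \tag{1}
$$

Fix a duration $t_f>0$, thrust bounds $U_x,U_y>0$, and two values $\mathbf x_0,\mathbf x_f$ of the state $(x,y,\dot x,\dot y)$. A measurable control $\mathbf u=(u_x,u_y)$ is *feasible* if $|u_x|\le U_x$, $|u_y|\le U_y$, and it steers $\mathbf x_0$ at time $0$ to $\mathbf x_f$ at time $t_f$. The target is *reachable* if such a control exists. A *minimum-fuel control* is a feasible control that minimizes

$$
J(\mathbf u)=\int_0^{t_f}\bigl(|u_x|+|u_y|\bigr)\,dt .
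$$

All integrals below are over $[0,t_f]$, and functions that agree almost everywhere are identified. A control is *bang/off* if each $u_i$ is a step function with values in $\{-U_i,0,U_i\}$. Its jumps in $(0,t_f)$ are the *switches* on axis $i$, and $n_i$ is their number.

Multiplying times by $\omega$ and lengths by $\omega^2$ changes neither optimality nor switch counts. We therefore take $\omega=1$ and $T=2\pi$.

### 2.2 Terminal Moments

Let $\mathbf k$ be $\mathbf x_f$ minus the state reached from $\mathbf x_0$ at time $t_f$ without thrust. By variation of constants, the terminal condition is

$$
\mathbf k=\int\bigl[K_x(t_f-t)\,u_x(t)+K_y(t_f-t)\,u_y(t)\bigr]\,dt, \tag{2}
$$

where the impulse responses of Eq. (1) are

$$
K_x(\tau)=\begin{bmatrix}\sin\tau\\ 2\cos\tau-2\\ \cos\tau\\ -2\sin\tau\end{bmatrix},\qquad
K_y(\tau)=\begin{bmatrix}2-2\cos\tau\\ 4\sin\tau-3\tau\\ 2\sin\tau\\ 4\cos\tau-3\end{bmatrix}. \tag{3}
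$$

For $r\in\{3,4,5\}$, let $G_r(t)$ be the vector of the first $r$ entries of

$$
(1,\ \cos t,\ \sin t,\ t,\ t^2),
$$

and define the *moments* of a function $v$ by $\mathbf M_r(v)=\int G_r\,v\,dt$. The first moment is $\int v$. Set

$$
r_x=3,\qquad r_y=4 .
$$

Each entry of $K_i(t_f-t)$ is a linear combination of the entries of $G_{r_i}(t)$. Hence **replacing $u_i$ by a function with the same moments $\mathbf M_{r_i}$ leaves the terminal state unchanged.** This is the only property of the dynamics used in Section 3.

### 2.3 Two Facts on Convex Sets

We use two textbook results.

- **Supporting hyperplane** [Rockafellar, 1970, §11]. If $C\subset\mathbb R^r$ is convex and $\mathbf z_0\in C$ is not an interior point, then some $\boldsymbol\kappa\ne\mathbf 0$ satisfies $\boldsymbol\kappa^\top\mathbf z\le\boldsymbol\kappa^\top\mathbf z_0$ for all $\mathbf z\in C$.
- **Existence of minimizers** [Brezis, 2011, Corollary 3.23]. A continuous convex function attains its minimum on any nonempty, closed, bounded, convex subset of $L^2$. Its minimizers form another set of this kind.

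## 3 Switching Counts from Thruster Moments

Throughout this section, $0<t_f\le T$. We first count zeros, then study a single thruster, and finally compare two opposed thrusters.

### 3.1 Zeros of the Moment Functions

**Proposition 1.** *For $r\in\{3,4,5\}$ and nonzero $\boldsymbol\kappa\in\mathbb R^r$, the function $f=\boldsymbol\kappa^\top G_r$ has at most $r-1$ zeros in $(0,T)$.*

*Proof.* If only the constant coefficient is nonzero, $f$ has no zeros, so assume otherwise. For $r=3$, the zeros are the times at which $(\cos t,\sin t)$ lies on a fixed line, and there are at most two. For $r>3$, the derivative $f'$ is a nontrivial combination of the entries of $G_{r-1}$, so induction and Rolle's theorem give the bound. ∎

### 3.2 Few Switches or Movable Moments

Let $V$ be the set of measurable functions $v:[0,t_f]\to[0,1]$. These are the normalized thrust histories of a single thruster.

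**Proposition 2.** *Let $0<t_f\le T$, $v\in V$, and $r\in\{3,4,5\}$. At least one of the following holds.*

*(a) The function $v$ is a step function with values in $\{0,1\}$ and at most $r-1$ jumps.*

*(b) For every $\mathbf d\in\mathbb R^r$, there are $w\in V$ and $\varepsilon\in(0,1)$ with*

$$
\mathbf M_r(w)=\mathbf M_r(v)-\varepsilon\mathbf d .
$$

*Proof.* The set $\mathbf M_r(V)\subset\mathbb R^r$ is convex. If $\mathbf M_r(v)$ is an interior point, then (b) holds. Otherwise, take a supporting vector $\boldsymbol\kappa\ne\mathbf 0$ at this point. Put $f=\boldsymbol\kappa^\top G_r$, and let $\chi\in V$ be the indicator of $\{f>0\}$. Since $\chi-v\ge0$ where $f>0$ and $\chi-v\le0$ elsewhere,

$$
\int|f|\,|\chi-v|=\int f\,(\chi-v)=\boldsymbol\kappa^\top\bigl(\mathbf M_r(\chi)-\mathbf M_r(v)\bigr)\le0. \tag{4}
$$

By Proposition 1, $f$ has at most $r-1$ zeros in $(0,t_f)$. Thus Eq. (4) forces $v=\chi$ almost everywhere, and $\chi$ jumps only at these zeros. This is (a). ∎

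### 3.3 At Most Ten Switches for Every Reachable Target

**Proposition 3** (Inci and Boyacioglu)**.** *Let $0<t_f\le T$. Every target reachable at time $t_f$ has a bang/off minimum-fuel control with $n_x\le4$ and $n_y\le6$, and so with at most ten switches.*

*Proof.* By Eq. (2), the feasible controls form a nonempty, closed, bounded, convex subset of $L^2$. Applying the existence of minimizers twice, we choose a minimum-fuel control $\mathbf u$ that, among all minimum-fuel controls, minimizes

$$
S(\mathbf u)=\int t\,u_x\,dt+\int t^2u_y\,dt. \tag{5}
$$

Fix an axis $i$ and put $r=r_i$. We show that $u_i$ is bang/off with at most $2(r-1)$ switches, which is $4$ for $i=x$ and $6$ for $i=y$. The other axis is left unchanged in the comparisons below. Write

$$
u_i=U_i(p-q),
$$

where $p,q\in V$ are the positive and negative parts of $u_i/U_i$.

*Case 1: both thrusters fire.* Here $\int p>0$ and $\int q>0$. Suppose that $p$ satisfies alternative (b) of Proposition 2. Taking $\mathbf d=\mathbf M_r(q)$ gives $w\in V$ and $\varepsilon\in(0,1)$ with $\mathbf M_r(w)=\mathbf M_r(p-\varepsilon q)$. Replace $u_i$ by

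$$
\tilde u_i=U_i\bigl(w-(1-\varepsilon)q\bigr). \tag{6}
$$

Then $|\tilde u_i|\le U_i$ and $\mathbf M_r(\tilde u_i)=\mathbf M_r(u_i)$, so the new control is feasible. The first moment gives $\int w=\int p-\varepsilon\int q$, and therefore

$$
\int|\tilde u_i|\le U_i\Bigl(\int w+(1-\varepsilon)\int q\Bigr)=\int|u_i|-2\varepsilon U_i\int q<\int|u_i|. \tag{7}
$$

This contradicts minimum fuel. Hence $p$ satisfies (a), and by symmetry so does $q$. It follows that $u_i$ is bang/off with at most $2(r-1)$ switches.

*Case 2: at most one thruster fires.* Here $u_i=\sigma U_iv$ with $\sigma\in\{-1,1\}$ and $v\in V$. Apply Proposition 2 to $v$ with $r+1$ moments. If (b) holds, take $\mathbf d=(0,\dots,0,\sigma)$ and replace $u_i$ by $\sigma U_iw$. The first $r$ moments are unchanged, so the new control is feasible and its fuel on this axis is still $U_i\int w=U_i\int v$. The contribution of $u_i$ to $S$ is the last entry of $\mathbf M_{r+1}(u_i)$, which decreases by $\varepsilon U_i$. This contradicts the choice of $\mathbf u$. Hence (a) holds, and $u_i$ is bang/off with at most $r\le2(r-1)$ switches. ∎

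*Remark.* Case 1 does not use $S$. Every minimum-fuel control therefore satisfies the bound on each axis on which it fires in both directions.

## 4 Singular Controls and Longer Horizons

This section records two consequences of the proof. We introduce switching functions only to state the singular bounds and to verify an example.

### 4.1 Regular and Singular Optima

For $\boldsymbol\nu\in\mathbb R^4$, put $\lambda_i(t)=\boldsymbol\nu^\top K_i(\tau)$ with $\tau=t_f-t$. These are the switching functions of the costate with terminal value $\boldsymbol\nu$. By Eq. (3),

$$
\lambda_x=a\sin\tau+b\cos\tau-2d,\qquad
\lambda_y=2b\sin\tau-2a\cos\tau-3d\tau+e, \tag{8}
$$

where $(a,b,d,e)=(\nu_1-2\nu_4,\ 2\nu_2+\nu_3,\ \nu_2,\ 2\nu_1-3\nu_4)$ ranges over all of $\mathbb R^4$.

We say that $\boldsymbol\nu$ *certifies* a feasible control if, on both axes and for almost every $t$, the value $u_i(t)$ minimizes $|s|+\lambda_i(t)s$ over $|s|\le U_i$. This is the normal form of the PMP. It gives $u_i=0$ where $|\lambda_i|<1$ and $u_i=-U_i\operatorname{sgn}\lambda_i$ where $|\lambda_i|>1$. Where $|\lambda_i|=1$, it requires only $\lambda_iu_i\le0$.

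By Eq. (2), every feasible control satisfies

$$
J(\mathbf u)+\boldsymbol\nu^\top\mathbf k=\sum_i\int\bigl(|u_i|+\lambda_iu_i\bigr). \tag{9}
$$

Thus, if $\boldsymbol\nu$ certifies one feasible control, the minimum-fuel controls are exactly the feasible controls that it certifies. This is the usual convex sufficiency argument, also used by Inci and Boyacioglu. It lets us recover their bounds for each type of optimum.

**Corollary 1.** *Let $0<t_f\le T$, and suppose that $\boldsymbol\nu$ certifies a feasible control.*

1. *If $|\lambda_x|=1$ on an open interval, some bang/off minimum-fuel control has $n_x\le3$ and $n_y\le2$.*
2. *If $|\lambda_y|=1$ on an open interval, some bang/off minimum-fuel control has $u_x=0$ and $n_y\le4$.*
3. *Otherwise, the minimum-fuel control is unique, and it is bang/off with $n_x\le4$ and $n_y\le6$.*

*Proof.* By Eq. (9), $\boldsymbol\nu$ certifies the control selected in the proof of Proposition 3.

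In part 1, Eq. (8) forces $a=b=0$ and $|d|=1/2$. Then $\lambda_x$ is the constant $1$ or $-1$, so $u_x$ has one sign and Case 2 gives $n_x\le3$. The function $\lambda_y$ is affine and nonconstant. It meets each of $\pm1$ at most once, so $n_y\le2$.

In part 2, Eq. (8) forces $a=b=d=0$ and $|e|=1$. Then $u_x=0$ and $u_y$ has one sign, so Case 2 gives $n_y\le4$.

In part 3, the analytic functions $\lambda_i$ equal $\pm1$ at only finitely many times in $[0,t_f]$. Hence $\boldsymbol\nu$ certifies only one control, and Proposition 3 applies to it. ∎

### 4.2 Sharp Switch Counts for $N$ Orbits

**Corollary 2.** *Let $N\ge1$ be an integer and $0<t_f\le NT$. Every target reachable at time $t_f$ has a bang/off minimum-fuel control with*

$$
n_x\le4N,\qquad n_y\le4N+2 .
$$

*For $t_f=NT$, some target has a unique minimum-fuel control, and this control attains both bounds.*

*Proof.* Section 3 uses the restriction $t_f\le T$ only through Proposition 1. On $(0,NT)$, each point of the unit circle is visited at most $N$ times, so the same proof gives at most $z_r=2N+r-3$ zeros. Proposition 2(a) then holds with $z_r$ in place of $r-1$. Case 1 gives at most $2z_r$ switches, and Case 2 gives at most $z_r+1\le2z_r$. Setting $r=3$ and $r=4$ proves the bounds.

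For sharpness, let $t_f=2\pi N$ and $\beta=\pi N$. Choosing $(a,b,d,e)=(0,-\beta,\tfrac13,\beta)$ in Eq. (8) gives

$$
\lambda_x=-\beta\cos\tau-\tfrac23,\qquad \lambda_y=\beta-\tau-2\beta\sin\tau .
$$

These functions equal $\pm1$ at only finitely many times in $[0,t_f]$, so the pointwise rule of Section 4.1 determines a single bang/off control. We take its endpoint as the target. By Eq. (9), it is the unique minimum-fuel control for that target.

The function $\lambda_x$ alternates in sign at the $2N+1$ points $\tau=0,\pi,\dots,2\pi N$. Since $|\beta-\tau|\le\beta$, the function $\lambda_y$ alternates in sign at the $2N+2$ points

$$
\tau=0,\ \tfrac\pi2,\ \tfrac{3\pi}2,\ \dots,\ 2\pi N-\tfrac\pi2,\ 2\pi N .
$$

All these values exceed $1$ in absolute value. Between consecutive points, the corresponding control therefore passes from a burn through a coast to the opposite burn, which takes at least two switches. Hence $n_x\ge4N$ and $n_y\ge4N+2$. ∎

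## 5 Conclusions

For in-plane HCW transfers with separate thrust bounds and durations up to one orbit, the ten-switch bound follows from a count for individual thrusters. If both thrusters on an axis fire, minimum fuel limits each to two switches on the radial axis and three on the along-track axis. If only one fires, minimizing one further moment limits it to three or four switches, respectively. The duration enters only through a zero count, which also yields the sharp total $8N+2$ for transfers of at most $N$ orbits. Because the argument treats the axes separately, it does not determine which pairs $(n_x,n_y)$ occur at a given duration.
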